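# A Speed Limit for Balanced Louvain in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic showed that Balanced Louvain, started from a random bisection, recovers the two communities of the Stochastic Block Model when $(p-q)/\sqrt p\ge n^{-1/6+\epsilon}$. Their experiments suggest that it may work down to the information-theoretic scale $\sqrt{\log n/n}$.

We show that it cannot do so with linearly many *probes*, where a probe tests whether a randomly drawn vertex wants to move. Suppose that $p\le1/2$ and that the average degree is polynomial in $n$. Then even beating a random guess within $O(n)$ probes requires $(p-q)/\sqrt p=\Omega(\log n/\sqrt n)$. At any constant multiple of the exact recovery threshold, $\Omega(n\sqrt{\log n}/(\log\log n)^2)$ probes are needed.

Both statements follow from a bound on how fast the imbalance can grow. For random warm starts that are independent of the graph and have imbalance at least $n^{1-c}$, with $c>0$ a small constant, we determine up to a constant factor the signal needed to reach linear imbalance in $O(n)$ probes. Our lower bounds limit the speed of the algorithm and do not exclude its eventual success.

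## 1 Introduction

A local search for graph partitioning repeats a cheap test: look at one vertex, and move it if this helps. The appeal of such methods is that a few passes over the vertices often suffice. A theory of local search should therefore explain how much can be learned in a few passes.

Lower bounds are the difficult side of this question. A bad local optimum says little about a random start. To bound a run from a random start one has to follow it, although it reads each edge many times and one changed decision can affect many later ones.

**Balanced Louvain.** The Louvain heuristic [5] is a local search for modularity. Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic [8] analyze a two-part version, Balanced Louvain, in the Stochastic Block Model $\mathrm{SBM}(n,p,q)$ with two communities of size $n$. Each round exchanges two random improving vertices, one from each part. Progress is measured by the *imbalance* $\Delta$: one part contains $n/2+\Delta$ vertices of one community.

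Their warm start theorem comes within a constant factor of the exact recovery threshold when $\Delta=\Omega(n)$. Their cold start theorem needs polynomially more signal, and they point out that its exponent appears loose. What remains open is thus the cost of reaching linear imbalance. Can a bounded number of passes achieve this whenever exact recovery is possible?

### 1.1 Our Results

The answer is no. Put
$$N=2n,\qquad \bar p=\frac{p+q}2,\qquad d=N\bar p(1-\bar p),\qquad \lambda=\frac{n(p-q)}{\sqrt d}.$$
For $p\le 1/2$, the signal $\lambda$ is within a factor $\sqrt2$ of $\sqrt n\,(p-q)/\sqrt p$. Exact recovery is possible once $\lambda$ exceeds a constant times $\sqrt{\log n}$ [1, 14].

Balanced Louvain can find a uniformly random improving vertex of a part by drawing vertices until one qualifies. Each draw is a *probe*, and $N$ probes form a *sweep*. Besides this *random probing*, we consider *cyclic probing*, in which each part scans the vertices in its own fixed random order.

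**In all three theorems we fix $\gamma>0$, put $c=\gamma/400$, and assume $d\ge n^\gamma$ and $\lambda\ge2$.** In the first two, the start is a uniformly random bisection of imbalance $\Delta_0$, independent of the graph.

**Theorem 1.1** (Speed Limit). *There is $C=C(\gamma)$ such that, for every $T=T(n)\ge1$, with high probability every bisection visited by Balanced Louvain in its first $T$ sweeps of random probing has imbalance at most*
$$(\Delta_0+n^{1-c})\exp\Big(\lambda\min\{e^{CT},\ CT\log^2\lambda\}\Big).$$
*For cyclic probing, the bound holds with $e^{CT}$ in place of the minimum.*

A bounded number of sweeps thus amplifies the imbalance by at most $e^{O(\lambda)}$. This rate is attained.

**Theorem 1.2** (Warm Start). *There are constants $C',c'>0$ such that, if $\Delta_0\ge n^{1-c}$ and $C'\log(n/\Delta_0)\le\lambda\le\log^2n$, then with high probability Balanced Louvain reaches imbalance $c'n$ within one sweep of random probing.*

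Hence, for $n^{1-c}\le\Delta_0=o(n)$, the threshold for reaching linear imbalance in $O(n)$ random probes is $\lambda=\Theta(\log(n/\Delta_0))$.

**Theorem 1.3** (Cold Start). *Start from a uniformly random bisection, and call a bisection* uninformative *if its imbalance is at most $n^{1-c/2}$. Each of the following holds with high probability.*

1. *If $T$ is fixed and $\lambda\le c_T\log n$, for a constant $c_T>0$ depending on $T$ and $\gamma$, then all bisections in the first $T$ sweeps of random or cyclic probing are uninformative.*
2. *All bisections in the first $\lfloor c''\log n/(\lambda\log^2\lambda)\rfloor$ sweeps of random probing are uninformative, for a constant $c''=c''(\gamma)>0$.*
3. *Fix $K,\delta>0$ and let $\lambda=o(\log n)$. If Balanced Louvain leaves the uninformative bisections within $Kn$ rounds, then it first visits one in which some part has fewer than $\delta n$ improving vertices.*

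Item 1 separates a bounded number of sweeps from the exact recovery threshold by a factor of order $\sqrt{\log n}$. At $\lambda=\Theta(\sqrt{\log n})$, item 2 gives $\Omega(\sqrt{\log n}/(\log\log n)^2)$ sweeps. Item 3 does not mention probes. It shows that a cold start theorem with $O(n)$ rounds and $\lambda=o(\log n)$ would have to follow the algorithm through states where it has almost stalled.

All three theorems also hold for the balanced version of MAJORITY, which omits the degree term of modularity.

We do not prove that the algorithm eventually fails, or that it needs $\omega(n)$ rounds. The data structure of [8] finds improving vertices without paying for unsuccessful probes, and for it our conclusion is item 3. We also do not prove a matching upper bound for the cold start.

### 1.2 Comparison to Previous Work

Jerrum and Sorkin [12], Carson and Impagliazzo [7] and Cohen-Addad et al. [8] give sufficient conditions for local search to find a planted bisection. More recent work studies recovery by Glauber dynamics and related chains [13, 15]. On the negative side, Bhamidi et al. [4] prove an overlap gap property for modularity, and slow mixing from bad starts, when there are at least three communities. For two communities and a random start, we know of no earlier lower bound for Balanced Louvain above the information-theoretic one.

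The curve $2.068\log n/n^{0.493}$ fitted in [8] resembles our bound $\log n/\sqrt n$. However, those experiments take $q=p/2$, which puts that curve at degrees outside our range.

Simchowitz, El Alaoui and Recht [16] bound the number of matrix-vector products needed to find a planted direction. A sweep multiplies different rows by different vectors, so it is not one such product. Indeed, it can amplify the signal exponentially in $\lambda$, by Theorem 1.2.

The closest work in technique is that of Dandi, Gamarnik, Pernice and Zdeborová [9]. They describe a block-synchronous version of sequential dynamics in the Sherrington–Kirkpatrick model by a process on one vertex, for Gaussian couplings and a constant number of sweeps. A non-asymptotic theory for Langevin algorithms in a spiked model appears in [17]. We also use blocks and a one-vertex process. We need the description to hold for the actual asynchronous run on a Bernoulli graph, with polynomially small error, for up to order $\log n$ sweeps.

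Summing over trajectories goes back to Ben Arous and Guionnet [3] and Grunwald [11]. Dembo, Lubetzky and Zeitouni [10] combine that approach with Lindeberg's replacement method. Our Gaussian decomposition is a non-adaptive form of Bolthausen's conditioning argument [6].

### 1.3 Roadmap

Section 2 defines the algorithm. Section 3 reduces a run to one ideal vertex and proves Theorem 1.1. Sections 4 and 5 treat the warm and the cold start. The longer proofs are in the supplementary material.

## 2 Preliminaries and Notations

The communities $V_+,V_-$ have $n$ vertices each and are encoded by $\sigma\in\{\pm1\}^N$. Edges are independent, with probability $p$ inside a community and $q<p$ across. The adjacency matrix is $A$, and $W=(A-\mathbb EA)/\sqrt d$.

A bisection $(P_+,P_-)$ is a vector $x\in\{\pm1\}^N$ with zero sum. Its *overlap* is $m(x)=\langle x,\sigma\rangle/N$, so its imbalance is $n|m(x)|/2$. We name the communities so that the initial overlap is $\mu=2\Delta_0/n\ge0$. The letter $C$ denotes a constant that may change from line to line.

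**The Balanced Louvain algorithm.** The modularity gained by moving $u$ is a positive multiple of $-x(u)h_u(x)$, where
$$h_u(x)=\frac1{\sqrt d}\sum_{v\ne u}\Big(A_{uv}-\frac{\deg(u)\deg(v)}{2|E|}\Big)x(v).$$
Call $u$ *improving* if $x(u)h_u(x)<0$. A round selects an improving vertex of $P_+$, then one of $P_-$, and swaps them. If a part has none, the bisection never changes again.

**Clocks.** Give every vertex two independent clocks, labelled $+$ and $-$. For random probing they are Poisson processes of rate one. For cyclic probing they have period one and a uniform phase.

To select from $P_+$, advance all the $+$ clocks together until an improving vertex of $P_+$ rings. Then do the same with the $-$ clocks for $P_-$. Every ring is a probe. *Time* is the sum $t=t_++t_-$ of the two clock readings.

By Chernoff bounds, with high probability each family of clocks has $Nt\pm N^{2/3}$ rings in $[0,t]$, simultaneously for all $t\le\log N$. One unit of time is therefore $1+o(1)$ sweeps.

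## 3 The Speed Limit

The intuition is as follows. The field $h_u$ consists of a signal $\lambda m\,\sigma(u)$ and noise of order one. The community of $u$ should therefore affect a decision with probability $O(\lambda|m|)$, which suggests $|m'(t)|=O(\lambda|m(t)|)$. The difficulty is that the noise is not fresh, because the other vertices have reacted to $u$. We show that this reaction can be modelled as a function of the past labels of $u$, and that the function is the same in both communities. We never need to compute it.

### 3.1 Reduction to One Vertex

Set
$$\varepsilon=1/\lfloor d^{1/40}\rfloor,\qquad \tau=\varepsilon^4,\qquad\eta=\varepsilon^{1/4}.$$
In the lemmas we assume that $\lambda\le\log^2n$, and that the time horizon $T$ is an integer with $1\le T\le\frac1{20}\log(1/\varepsilon)$. Note that every power of $\log n$ is $\varepsilon^{-o(1)}$.

Cut time into $L=T/\tau$ blocks. Let $x_b$ be the bisection at time $b\tau$, and let $m_b=m(x_b)$. Let $X$ be the matrix with columns $x_0,\dots,x_L$. Its row $X_u$ is the *trajectory* of $u$.

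A *timetable* $\theta$ is a pair of nondecreasing sequences $(\theta_b^\pm)_{0\le b\le L}$ of nonnegative multiples of $\tau^2$, with $\theta_b^++\theta_b^-=b\tau$. Its $b$-th *window* consists of $(\theta_{b-1}^+,\theta_b^+]$ on the $+$ clock and $(\theta_{b-1}^-,\theta_b^-]$ on the $-$ clock.

The *schedule* $\kappa$ of a vertex has $\kappa_b=1$ if its $+$ clock rings in window $b$, $\kappa_b=-1$ if only its $-$ clock does, and $\kappa_b=0$ otherwise. Given $\kappa$ and fields $y=(y_0,\dots,y_{L-1})$, the update rule for a trajectory $\omega\in\{\pm1\}^{L+1}$ is
$$\omega_b=-\omega_{b-1}\quad\Longleftrightarrow\quad\kappa_b=\omega_{b-1}\ \text{ and }\ \kappa_b\,y_{b-1}<0.\tag{1}$$
We say that $\omega$ *$\delta$-follows* $(\kappa,y)$ if it obeys (1) for some fields $y'$ with $\|y'-y\|_\infty\le\delta$.

*Offsets* are numbers $a_0,\dots,a_{L-1}\in\varepsilon^2\mathbb Z\cap[-2C_0,2C_0]$, where $C_0$ is an absolute constant fixed in SuppMat A.

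**Lemma 3.1** (proved in SuppMat A). *With high probability the following hold. We have $\|W\|\le C_0$, every trajectory has at most $\log^2N$ sign changes, and the overlap varies by $O(\tau)$ within each block. Moreover, there are a timetable and offsets such that, for all but $\varepsilon N$ vertices $u$, the trajectory $X_u$ $\varepsilon$-follows the schedule of $u$ and the fields*
$$y_b(u)=(Wx_b)(u)+\lambda m_b\sigma(u)-a_b.\tag{2}$$

Now fix $X$, a timetable, offsets, and real numbers $R=(R_{ib})_{0\le i\le b<L}$. The *ideal vertex* of type $s\in\{-1,0,1\}$ is built from three independent ingredients:

- a schedule $\kappa$ generated by fresh clocks;
- a sign $\omega_0$ of mean $s\mu$;
- a standard Gaussian vector $g\in\mathbb R^N$.

It obeys (1) with the fields
$$y_b=\xi_b+s\lambda m_b-a_b+\sum_{i\le b}R_{ib}\,\omega_i,\qquad \xi_b=\langle g,x_b\rangle/\sqrt N.\tag{3}$$
Each $\xi_b$ is a standard Gaussian. We write $\nu_s$ for the law of the trajectory and $\mathbb E_s$ for expectations. A *halfspace* is a subset of $\{\pm1\}^{L+1}$ defined by one affine inequality.

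**Lemma 3.2** (proved in SuppMat B). *With high probability, the matrix $X$ of the run admits a timetable, offsets and $R$ with the following properties.*

*(i) For $s=\pm1$ and every halfspace $H$,*
$$\Big|\tfrac1n\,|\{u\in V_s:X_u\in H\}|-\nu_s(H)\Big|\le\eta.$$

*(ii) If $T=1$, then $|\sum_{i\le b}R_{ib}|\le C_1$ for every $b<L$ such that at least $N/2$ trajectories are constant up to index $b$. Here $C_1$ is an absolute constant.*

From now on we fix such data, so that only the ideal vertex is random. Put $\bar m_b=\frac12(\mathbb E_1\omega_b-\mathbb E_{-1}\omega_b)$. By (i),
$$|m_b-\bar m_b|\le2\eta,\qquad m_0=\bar m_0=\mu.\tag{4}$$

### 3.2 A Bounded Number of Sweeps

Couple the ideal vertices of types $1$ and $-1$. Give them the same $\kappa$ and $g$, and initial signs that differ with probability $\mu$. Let $k_b$ be the number of indices $i<b$ with $\kappa_i\ne0$.

**Lemma 3.3.** *Given $\kappa$, the two trajectories differ somewhere up to index $b$ with probability at most*
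$$\mu+\lambda\sum_{i\le b:\ \kappa_i\ne0}2^{k_i}|m_{i-1}|.\tag{5}$$
*Consequently, $|m_b|\le(\mu+2\eta)\exp(4Te^T\lambda)$ for all $b\le L$.*

*Proof.* Condition on equal initial signs. A first disagreement at index $i$ requires $\kappa_i\neq0$. It also requires the field (3) at index $i-1$, without its signal term, to lie within $\lambda|m_{i-1}|$ of zero. There are at most $2^{k_i}$ possible common histories. For each of them this field is a standard Gaussian plus a constant, so the event has probability at most $\lambda|m_{i-1}|$. This proves (5).

For both kinds of clocks, $\mathbb E[\mathbf 1_{\kappa_i\ne0}2^{k_i}]\le4e^T\tau$. Hence (4) and (5) give
$$|m_b|\le\mu+2\eta+4e^T\lambda\tau\sum_{i<b}|m_i|,$$
and the discrete Gronwall inequality completes the proof. $\square$

### 3.3 Many Sweeps

The union bound over histories is wasteful when $T$ grows. Instead, we measure all the information that a vertex has received about its community. A direct recursion for this quantity gives growth rate $\lambda^2$, which is too fast to be useful at the exact recovery threshold.

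The improvement comes from the labels being signs. A bisection cannot give extra weight to the recently updated vertices, although they are the best informed.

**Lemma 3.4** (proved in SuppMat C). *For random probing, $|m_b|\le(\mu+\sqrt\eta)\exp(CT\lambda\log^2\lambda)$ for all $b\le L$.*

*Proof of Theorem 1.1.* If $\lambda>\log^2n$ or $\lceil2T\rceil>\frac1{20}\log(1/\varepsilon)$, the claimed bound exceeds $n$ once $C(\gamma)$ is large. Otherwise, with high probability the first $T$ sweeps end before time $\lceil 2T\rceil$. Apply Lemmas 3.1–3.4 with this horizon, and use $\sqrt\eta=o(n^{-c})$. $\square$

## 4 Warm Start

Early in the run, most probes reach a vertex for the first time. By Lemma 3.2(ii), the field of such a vertex has density bounded below near zero, so the vertex responds to the signal. Repeated probes are still too rare to cancel this response.

**Lemma 4.1** (proved in SuppMat D). *There are absolute constants $c_0,t_0\in(0,1/4]$ with the following property. Suppose that probing is random, $T=1$, $4\eta\le\mu\le c_0$ and $\lambda\ge1/c_0$. Suppose also that at most $N/2$ probes occur by time $1/4$. Then, for $1\le b\le t_0/\tau$,*
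$$\bar m_b-\bar m_{b-1}\ge c_0\tau\min\{\lambda\bar m_{b-1},1\}.$$

*Proof of Theorem 1.2.* If $\mu>c_0$ there is nothing to prove. Otherwise, for large $C'$, the hypotheses of Lemma 4.1 hold with high probability. The sequence $\bar m_b$ then grows by a factor at least $1+c_0\lambda\tau$ per block until it reaches $1/\lambda$. This takes time at most $2\log(1/\mu)/(c_0\lambda)+\tau\le t_0/2$.

From then on it gains at least $c_0\tau$ per block, so it exceeds $c_0t_0/3$ by time $t_0$. By (4), the overlap exceeds $c_0t_0/4$ within the first sweep. $\square$

## 5 Cold Start

*Proof of Theorem 1.3.* With high probability a uniformly random bisection has $\Delta_0\le n^{1-c}$. Conditionally on $\Delta_0$, Theorem 1.1 applies. In items 1 and 2, choose the constants so that its exponential factor is at most $n^{c/4}$. The imbalance then stays below $2n^{1-3c/4}\le n^{1-c/2}$.

For item 3, we may assume $K\ge 1\ge\delta$. Realize the algorithm by random probing. As long as both parts have at least $\delta n$ improving vertices, each probe completes a selection with probability at least $\delta/2$. Stop after $Kn$ rounds, or at the first bisection where this condition fails.

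The number of probes used is dominated by a sum of at most $2Kn$ independent geometric variables of mean $2/\delta$. By Chebyshev's inequality, it is at most $(3K/\delta)N$ with high probability. Item 1 now shows that every bisection up to the stopping point is uninformative. $\square$

## 6 Broader Impact

Limiting the number of passes is a natural way to control the cost of a local search. For Balanced Louvain at polynomial degree, any constant limit has a statistical price: the output can be no better than a guess on graphs where exact recovery is possible. Our results leave open whether the algorithm, run to termination, reaches the exact recovery threshold.

# Supplementary Material

## A Proof of Lemma 3.1

The entries of $W$ above the diagonal are independent and centered, and
$$|W_{uv}|\le d^{-1/2},\qquad \operatorname{Var}W_{uv}=\big(1+O(\lambda/\sqrt d)\big)/N.\tag{6}$$

We use the following bound [2, Corollary 3.12 and Remark 3.13]. Let $M$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent, centered and bounded by $B$. Suppose that the variances in each row sum to at most $v$. Then, for an absolute constant $C$ and all $t\ge0$,
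$$\mathbb P\big[\|M\|\ge C\sqrt v+t\big]\le k\,e^{-t^2/(CB^2)}.\tag{7}$$

**Typical events.** The following hold with high probability.

(a) By Chernoff bounds, each family of clocks has at most $2\tau N$ rings in each grid interval $(j\tau,(j+1)\tau]$ with $j\le L$. Each vertex has at most $\log^2N$ rings in $[0,T]$ in total. All degrees are $N\bar p\pm\sqrt d\log n$.

(b) By (7), $\|W\|\le C_0$ for an absolute constant $C_0$. Choose two consecutive grid intervals for each family of clocks, and let $U$ be the set of vertices ringing in them. There are $O(L^2)$ such sets. They are independent of the graph and have size at most $8\tau N$. By (7), all their principal submatrices satisfy $\|W_U\|\le C\sqrt\tau$.

(c) Call a vertex *irregular* for a timetable if it has two rings in one window, or a ring within $\tau^2$ of some $\theta_b^\pm$ on the corresponding clock. This has probability $O(L\tau^2)=o(\varepsilon)$. There are at most $(1+1/\tau)^L$ timetables. By Hoeffding's inequality, each of them has at most $\varepsilon N/4$ irregular vertices.

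**The field.** We have $\mathbb EA=\bar p\,\mathbf 1\mathbf 1^\top+\frac{p-q}2\sigma\sigma^\top-pI$. For a bisection $x$, put $a(x)=\mathbf 1^\top Wx/N$. Then $|a(x)|\le C_0$ and $\sum_v\deg(v)x(v)=N\sqrt d\,a(x)$. Also, $\deg(u)/(2|E|)=(1+O(\log n/\sqrt d))/N$. Therefore
$$h_u(x)=(Wx)(u)+\lambda m(x)\sigma(u)-a(x)+O(\log n/\sqrt d).\tag{8}$$
For MAJORITY, (8) holds with $a(x)=0$. This is the only place where the two algorithms differ.

**Discretization.** Let $\theta_b^+$ be the reading $t_+$ at time $b\tau$, rounded down to a multiple of $\tau^2$. This determines a timetable. Let $a_b$ be $a(x_b)$ rounded to a multiple of $\varepsilon^2$.

Call a vertex *pending* if it has been selected but not yet swapped. Discard the irregular vertices, and the at most $L$ vertices that are pending at the end of some block. A remaining vertex is probed in block $b$ exactly when it rings in window $b$. It is probed at most once in that block, and if selected it is swapped in the same block. So it obeys (1), with $y_{b-1}$ equal to its true field at the probe.

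A block contains at most $8\tau N$ probes. During a block, $m$ therefore changes by $O(\tau)$, and $a(x)$ changes by $O(\sqrt\tau)$. It remains to control the term $(Wx)(u)$ in (8), for which we use the dyadic argument of Rademacher and Menshov.

Fix a block. A vertex pending at its start contributes at most $2/\sqrt d$ to the change of any field, so we ignore that coordinate. All other changes, and all probes, occur in one set $U$ from (b).

Number the probes of the block in order. For a dyadic interval $I$ of indices, let $\delta_I$ be the total change of $x$ made immediately after the probes in $I$. Then $\|\delta_I\|^2\le8|I|$. The change before probe $k$ is a sum of $O(\log N)$ vectors $\delta_I$, where $k$ lies in the right sibling of each $I$.

The remaining vertices probed in the block are distinct. By Cauchy–Schwarz, the squared changes of their terms $(Wx)(u)$, between the start of the block and their probes, sum to at most
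$$C\log N\sum_I\|W_U\delta_I\|^2\le C\tau^2N\log^2N.$$
Over all blocks, at most $CT\tau\varepsilon^{-2}N\log^2N=o(\varepsilon N)$ of these changes exceed $\varepsilon/2$. Discard the vertices concerned. All the other errors are $o(\varepsilon)$, which proves the lemma. $\square$

## B Proof of Lemma 3.2

We take a first moment over all possible matrices $X$. Call $(X,\theta,a)$ *bad* if no $R$ satisfies (i) and (ii).

**Step 1: smooth weights.** Let $\beta=\log^4N$, and let $\Omega$ be the set of trajectories with at most $\log^2N$ sign changes. Then $|\Omega|e^{-\beta}\le\varepsilon$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $\psi(\omega,\kappa,y)=0$ if $\omega$ changes sign at some $b$ with $\kappa_b\ne\omega_{b-1}$. Otherwise put
$$\psi(\omega,\kappa,y)=\prod_{b:\ \kappa_b=\omega_{b-1}}\chi(\omega_by_{b-1}/\varepsilon).$$
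Let $F_u=\exp(-\beta(1-\psi))$, evaluated at $X_u$, the schedule of $u$ and the fields (2). Then $F_u=1$ if $X_u$ $\varepsilon$-follows, and in all cases
$$e^{-\beta}\le F_u\le\mathbf 1\{X_u\ 2\varepsilon\text{-follows}\}+e^{-\beta}.$$

Let $I_b$ be the set of vertices whose trajectory is constant up to index $b$. Let $x_b'$ equal $x_0$ on $I_b$ and zero elsewhere. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $[-C_0,C_0]$ and $1$ outside $[-2C_0,2C_0]$. Define
$$\Psi=\exp\Big(-N\sum_{b<L}\varphi\big(\langle x_b',Wx_b\rangle/N\big)\Big),\qquad Y=\Psi\prod_uF_u.$$
On the event of Lemma 3.1, the run has $Y\ge e^{-\beta\varepsilon N}$.

Let $\pi(x_0)=\prod_u\frac12(1+\mu\sigma(u)x_0(u))$. The law of the start is $\pi$ conditioned on two binomial variables taking their most likely values, so it is at most $(n+1)^2\pi$. The start is independent of the graph and the clocks. Hence the lemma fails with probability at most
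$$o(1)+(n+1)^2e^{\beta\varepsilon N}\sum_{\substack{(X,\theta,a)\text{ bad}\\ X\in\Omega^N}}\pi(x_0)\,\mathbb EY.\tag{9}$$

**Step 2: Gaussian entries.** Fix $(X,\theta,a)$ and the clocks, and view $Y$ as a function of one entry $w=W_{uv}=W_{vu}$. For $1\le j\le3$, the $j$-th derivative of $\log Y$ is bounded by $\beta(CL/\varepsilon)^j\le\varepsilon^{-6j}$. Thus
$$Y(w)=Y(0)\Big(1+A_1w+A_2w^2+O\big(\varepsilon^{-18}|w|^3e^{\varepsilon^{-6}|w|}\big)\Big),\qquad|A_2|\le\varepsilon^{-12},$$
where $A_1,A_2$ depend only on the other entries.

By (6), replacing $w$ by an $\mathcal N(0,1/N)$ variable multiplies $\mathbb EY$ by $1+O(\varepsilon^{-18}/(N\sqrt d))$. Replacing a zero diagonal entry by an $\mathcal N(0,2/N)$ variable multiplies it by $1+O(\varepsilon^{-12}/N)$. Since $\sqrt d\ge\varepsilon^{-20}$, all the replacements together cost a factor of at most $e^{\varepsilon N}$. From now on $W$ belongs to the Gaussian Orthogonal Ensemble.

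**Step 3: independent rows.** For fixed $X$, apply Gram–Schmidt to $x_0,\dots,x_{L-1}$, skipping dependent vectors, and complete the result to an orthonormal basis. In this basis, the entries of $W$ below the diagonal are independent $\mathcal N(0,1/N)$ variables. Keep them, and put fresh such variables on and above the diagonal.

The resulting matrix $\Gamma$ has independent $\mathcal N(0,1/N)$ entries in the standard basis too. The vectors $((\Gamma x_b)(u))_{b<L}$, for $u\in V_+\cup V_-$, are therefore independent copies of $\xi$. Since $W-\Gamma$ is upper triangular in the new basis, there are random coefficients $R$ with
$$Wx_b=\Gamma x_b+\sum_{i\le b}R_{ib}\,x_i.\tag{10}$$

By Gaussian concentration, the event $\|W-\Gamma\|>N$ has probability at most $e^{-N^2}$. Its contribution to (9) is negligible, because $Y\le1$ and there are $e^{O(NL)}$ terms.

Outside this event we can take $|R_{ib}|\le N^{3L}$. This follows from Cramer's rule, applied to the integer Gram matrix of a maximal independent subset of $x_0,\dots,x_b$. Round the coefficients to multiples of $1/N$, which changes each field by at most $L/N\le\varepsilon$.

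The laws $\nu_s$ depend only on the tuple $(X^\top X,X^\top\sigma,\theta,a,R)$. After rounding, there are at most $\exp(CL^3\log N)\le e^{\varepsilon N}$ such tuples. Fix one. Every bad $X$ that agrees with it violates (i) or (ii) for this $R$. We bound the two contributions to the sum in (9).

**Step 4: violations of (i).** Let $y^\omega$ denote the fields (3) with a prescribed trajectory $\omega$ inserted. Since $y_b$ involves only $\omega_0,\dots,\omega_b$, exactly one trajectory with a given initial sign obeys (1). Thus
$$\nu_s(\omega)=\tfrac12(1+s\mu\omega_0)\,\mathbb P[\omega\ 0\text{-follows }(\kappa,y^\omega)].$$
Define the larger measure
$$\tilde\nu_s(\omega)=\tfrac12(1+s\mu\omega_0)\Big(\mathbb P[\omega\ 3\varepsilon\text{-follows }(\kappa,y^\omega)]+e^{-\beta}\mathbf 1_{\omega\in\Omega}\Big).$$
By (10) and the independence of the rows, the contribution of $X$ with the fixed rounded $R$ is at most $\prod_u\tilde\nu_{\sigma(u)}(X_u)$.

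Suppose that $\kappa$ has $k$ nonzero entries. Given $\omega_0$, at most $2^k$ trajectories can $3\varepsilon$-follow. If one of them does so without $0$-following, then one of its $k$ relevant fields lies in $[-3\varepsilon,3\varepsilon]$. So the total mass of $\tilde\nu_s$ is at most
$$1+\varepsilon+3\varepsilon\,\mathbb E[k2^k]\le1+\varepsilon+48\varepsilon e^{3T}\le1+\varepsilon^{3/4}.$$

After normalization, $\tilde\nu_s$ is within $\varepsilon^{3/4}\le\eta/2$ of $\nu_s$ in total variation. By the standard count of threshold functions, there are at most $2^{(L+2)^2}$ halfspaces. Hoeffding's inequality gives
$$\sum_{X\text{ violating (i)}}\ \prod_u\tilde\nu_{\sigma(u)}(X_u)\le e^{\varepsilon^{3/4}N}\cdot4\cdot2^{(L+2)^2}e^{-\eta^2N/4}\le e^{-\eta^2N/5}.$$

**Step 5: violations of (ii).** Let $T=1$. Before rounding, (10) gives
$$\langle x_b',Wx_b\rangle=\langle x_b',\Gamma x_b\rangle+|I_b|\sum_{i\le b}R_{ib}.$$
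For $C_1$ large, a violation at $b$ therefore forces $\Psi\le e^{-N}$ or $\|\Gamma x_b\|^2\ge100N$.

The first case contributes at most $e^{-N}(1+\varepsilon^{3/4})^N$. In the second case, multiply $Y$ by $\exp(\|\Gamma x_b\|^2/4-25N)\ge1$. The resulting upper bound factorizes over the vertices as in Step 4. Summed over its trajectories, each vertex contributes at most $(\mathbb E2^k+1)\,\mathbb Ee^{\xi_b^2/4}\le9\sqrt2$. Summing over $b$, this case contributes at most $L(9\sqrt2\,e^{-25})^N$.

Combining the five steps, (9) is at most
$$o(1)+2(n+1)^2\exp\big((\beta+2)\varepsilon N-\eta^2N/5\big).$$
This is $o(1)$, because $\eta^2=\sqrt\varepsilon$. $\square$

## C Proof of Lemma 3.4

For $S\subseteq\{0,\dots,L\}$, let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{x_i:i\in S\}$, and put $z(S)=\|\Pi_S\sigma\|/\sqrt N$. In particular, $|m_b|=z(\{b\})$.

Let $S_b=\{i<b:\kappa_{i+1}\ne0\}$ index the fields read by the ideal vertex up to block $b$. Define
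$$\zeta_b^2=\mu^2+\eta+\lambda^2\,\mathbb Ez(S_b)^2.$$
This sequence is nondecreasing. The entries of $\kappa$ are independent, so
$$\zeta_{b+1}^2-\zeta_b^2\le\lambda^2\tau\,\mathbb Ez(S_b\cup\{b\})^2.\tag{11}$$

**Step 1: likelihood ratios.** We work under the ideal vertex of type $0$. Let $\mathcal G_b$ be generated by the whole schedule and $\omega_0,\dots,\omega_b$.

Passing to type $s$ biases $\omega_0$ and shifts $g$ by $s\lambda\sigma/\sqrt N$. Given $\kappa$, the trajectory up to $b$ depends on $g$ only through $\Pi_{S_b}g$. So the density of type $s$ on $\mathcal G_b$ is
$$\Lambda^s_b=\mathbb E_0\Big[(1+s\mu\omega_0)\exp\Big(\frac{s\lambda\langle g,\Pi_{S_b}\sigma\rangle}{\sqrt N}-\frac{\lambda^2z(S_b)^2}2\Big)\ \Big|\ \mathcal G_b\Big].$$
The process $D_b=(\Lambda_b^1-\Lambda_b^{-1})/2$ is a martingale.

Suppose that $\mu\le1/2$ and that $\lambda z(S)\le1$ for all $S\subseteq\{0,\dots,b-1\}$. Gaussian moments and Jensen's inequality give
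$$\|D_b\|_2\le C\zeta_b,\qquad\|D_b\|_4\le C\big(\mu+\lambda\max_\kappa z(S_b)\big),\qquad\tfrac12(\Lambda^1_b+\Lambda^{-1}_b)\ge\tfrac14.\tag{12}$$

Let $S\subseteq\{0,\dots,b\}$ have $z(S)>0$. Choose a linear form $\ell(\omega)=\sum_{i\in S}\alpha_i\omega_i$ with
$$\tfrac1N\sum_u\ell(X_u)^2=1,\qquad\tfrac1N\sum_u\sigma(u)\ell(X_u)=z(S).$$
Let $f$ be $\ell$ truncated to $[-M,M]$, where $M=\eta^{-1/2}$. Truncation changes the second average by at most $1/M$.

Integrate Lemma 3.2(i) over the level sets of $\ell$. In each community, the empirical and ideal averages then differ by at most $2M\eta$ for $f$, and by at most $2M^2\eta$ for $f^2$. With the last bound of (12), we obtain
$$z(S)\le\mathbb E_0[fD_b]+3\sqrt\eta,\qquad\mathbb E_0f^2\le12.\tag{13}$$
In particular $z(S)\le C_2\zeta_b$, for an absolute constant $C_2\ge1$.

Call $b$ *early* if $\zeta_b\le1/(C_2\lambda)$. By induction on $b$, the assumptions above hold at every early $b$. For such $b$ we therefore have (12), (13) and $\|D_b\|_4\le C\lambda\zeta_b$.

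**Step 2: old and recent information.** Put $w=\lceil1/(\lambda\tau)\rceil$ and $J=1/\tau$, so that $w\le J$. Negative indices of $\mathcal G$, $D$ and $\zeta$ are read as $0$.

Let $U_j(b)$ be the least error probability, under type $0$, of a $\mathcal G_{b-j}$-measurable guess of $\omega_b$. It is nondecreasing in $j$.

Let $b$ be early and $w\le j\le J$. Suppose that $b\in S$ and that all other elements of $S$ are at most $b-j$. Write $f=f'+f''\omega_b$, where $f'$ and $f''$ are $\mathcal G_{b-j}$-measurable, and put $\alpha=\min\{|\alpha_b|,M\}$. Then $|f''|\le\alpha$, and at least one of $|f'+f''|$ and $|f'-f''|$ is at least $\alpha$. Hence
$$\alpha^2U_j(b)\le\mathbb E_0f^2\le12.$$

Let $\hat\omega$ be the best $\mathcal G_{b-w}$-measurable guess of $\omega_b$. By the martingale property,
$$\mathbb E_0[fD_b]=\mathbb E_0[fD_{b-w}]+\mathbb E_0\big[f''(\omega_b-\hat\omega)(D_b-D_{b-w})\big].$$
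The first term is at most $C\zeta_{b-w}$. By Hölder's inequality, applied with the $L^2$ and the $L^4$ bounds on $D$, the second is at most
$$C\alpha\zeta_b\min\{U_w(b)^{1/2},\ \lambda U_w(b)^{3/4}\}.$$
Reading $0/0$ as $0$, we conclude that
$$z(S)^2\le C\zeta_{b-w}^2+C\zeta_b^2\min\Big\{\frac{U_w(b)}{U_j(b)},\ \lambda^2U_w(b)^{1/2}\Big\}.\tag{14}$$

**Step 3: the recent share is small on average.** Put $\bar U_j(b)=\sum_{b-j<i\le b}U_1(i)$, where $U_1(i)=0$ for $i\le0$. We claim that, for $j\le J$,
$$\bar U_j(b)/3\le U_j(b)\le\bar U_j(b)\le1.\tag{15}$$

The last inequality holds because $U_1(i)\le\tau$. For the middle one, extend the known trajectory by taking the more likely sign at every step. This guess is wrong only if the true trajectory takes the other sign at some step.

For the first inequality, split according to the last $i\in(b-j,b]$ with $\kappa_i\ne0$. On that event $\omega_b=\omega_i$, and any guess is $\mathcal G_{i-1}$-measurable. The later entries of $\kappa$ are independent of everything up to step $i$, and they all vanish with probability at least $1/e$. So this event contributes at least $U_1(i)/e$ to the error probability. This proves (15).

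Define
$$B_j(b)=\frac{\bar U_w(b)}{\bar U_j(b)}\,\mathbf 1\{\bar U_w(b)\ge\lambda^{-6}\}.$$
By (15), the minimum in (14) is at most $1/\lambda+3B_j(b)$. We next show that, for $w\le j\le J$,
$$\sum_{b<L}B_j(b)\le CL\,\frac wj\,\log\lambda.\tag{16}$$

Split each residue class modulo $w$ into groups of $\lfloor j/w\rfloor$ consecutive members, the last group possibly being shorter. Since $j\le L$, there are $O(Lw/j)$ groups in total.

Within a group, let $v_1,v_2,\dots$ be the successive values of $\bar U_w$. They sum to at most $1$, and the value of $\bar U_j$ at the $k$-th member is at least $v_1+\dots+v_k$. The group therefore contributes at most
$$\sum_{k:\ v_k\ge\lambda^{-6}}\frac{v_k}{v_1+\dots+v_k}\le1+6\log\lambda.$$
This proves (16).

**Step 4: the recursion.** In (11), let $j=\min\{b-\max S_b,\ J\}$, with $j=J$ if $S_b$ is empty. Each value below $J$ has probability at most $\tau$. In particular $\mathbb P[j<w]\le2/\lambda$, and on this event we use $z\le C_2\zeta_b$. Otherwise we use (14). For early $b$ this gives
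$$\zeta_{b+1}^2-\zeta_b^2\le C\lambda^2\tau\big(\zeta_{b-w}^2+\varrho_b\,\zeta_b^2\big),\qquad\varrho_b=\frac1\lambda+B_J(b)+\tau\sum_{j=w}^JB_j(b).$$
Since $w\tau\le2/\lambda$ and $J/w\le\lambda$, (16) yields
$$\lambda^2\tau\sum_{b<L}\varrho_b\le CT\lambda\log^2\lambda.$$

Cut the blocks into at most $T\lambda+1$ stretches of length at most $w$. During a stretch, $\zeta_{b-w}$ is at most the value of $\zeta$ at the start of the stretch. So the stretch multiplies $\zeta^2$ by at most $(1+C\lambda)\exp(C\lambda^2\tau\sum_b\varrho_b)$, where the sum runs over the stretch. It follows that
$$\zeta_b\le(\mu+\sqrt\eta)\exp(CT\lambda\log^2\lambda)$$
for every early $b$, and also for the first $b$ that is not early.

If all $b\le L$ are early, the lemma follows from $|m_b|\le C_2\zeta_b$. Otherwise the right-hand side above exceeds $1/(C_2\lambda)$. After increasing $C$ it exceeds $1$, and the lemma is trivial. $\square$

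## D Proof of Lemma 4.1

Let $b\tau\le t_0\le1/4$. Write $m=m_{b-1}$ and $m^*=\max_{i<b}|m_i|$, so that $m^*\ge\mu$. Assume for the moment that $m\ge0$. We split $\bar m_b-\bar m_{b-1}$ according to whether the ideal vertex has rung before block $b$.

**First probes.** If $k_b=0$, the reaction term in (3) equals $r\omega_0$, where $r=\sum_{i\le b-1}R_{i,b-1}$. At least $N/2$ vertices of the run have not been probed, so $|r|\le C_1$ by Lemma 3.2(ii).

Let $\Phi$ be the standard normal distribution function, and put $r_e=e\,a_{b-1}-r$ for $e=\pm1$. Given $k_b=0$ and $\kappa_b=\omega_0=e$, the vertex of type $s$ flips with probability $\Phi(r_e-es\lambda m)$. Summing over $s$ and $e$, the contribution of first probes is
$$\frac{\mathbb P[k_b=0]}2\sum_{e=\pm1}\mathbb P[\kappa_b=e]\Big((1-\mu)\Phi(r_e+\lambda m)-(1+\mu)\Phi(r_e-\lambda m)\Big).$$
We have $|r_e|\le2C_0+C_1$, $\mathbb P[k_b=0]\ge3/4$ and $\tau/2\le\mathbb P[\kappa_b\neq0]\le\tau$. So this contribution is at least
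$$\tau\big(c_1\min\{\lambda m,1\}-\mu\big)$$
for an absolute constant $c_1\in(0,1]$.

**Repeated probes.** Use the coupling of Section 3.2. The two increments at step $b$ can differ only if $\kappa_b\ne0$ and the trajectories differ somewhere up to index $b$. By (5), given $\kappa$, the latter has probability at most $2^{k_b+2}\min\{\lambda m^*,1\}$. Moreover,
$$\mathbb E\big[\mathbf 1_{\kappa_b\ne0}\mathbf 1_{k_b\ge1}2^{k_b}\big]\le\tau(e^{t_0}-e^{-t_0}).$$
The contribution of $k_b\ge1$ therefore has absolute value at most $C_3t_0\tau\min\{\lambda m^*,1\}$, for an absolute constant $C_3$.

**Induction.** Take $c_0=c_1/8$ and $t_0=\min\{1/4,\ c_1/(8C_3)\}$. Suppose that the lemma holds before index $b$. Then $\bar m$ is nondecreasing up to index $b-1$, starting from $\mu\ge4\eta$. By (4), we have $m\ge\bar m_{b-1}/2>0$ and $m^*\le2\bar m_{b-1}$. Adding the two contributions,
$$\bar m_b-\bar m_{b-1}\ge\tau\Big(\frac{c_1}4\min\{\lambda\bar m_{b-1},1\}-\mu\Big).$$
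Finally, $\mu\le c_0\min\{\lambda\bar m_{b-1},1\}$, because $\mu\le c_0$, $\lambda\ge1/c_0$ and $\bar m_{b-1}\ge\mu$. This completes the induction. $\square$
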